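\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\len}{\operatorname{len}}

\title{Minimax Task Offloading with One-Bit Feedback\\ under Unknown and Changing Feedback Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A task node sends each of $T$ tasks to one of $K$ fog nodes and receives one bit in return. Every node scores the task with its own $d$-dimensional weight vector. When the bit follows a known logit rule, Zhao, Zhu, Yang and Luo obtain total regret $\tilde O(d\sqrt{KT})$. We allow any increasing rule whose slopes lie between two positive constants. The rule is common to the nodes and is never disclosed. An adaptive adversary may change both the rule and the features in every slot. We prove that the minimax regret is
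\[
\tilde\Theta\big(\min\{T,\ K^{1/2}T^{3/4},\ K^{3/4}\sqrt{dT},\ d\sqrt{KT}\}\big)
\]
for all $K\ge2$, $d$ and $T$. The lower bound already holds for the known logit rule, so not knowing the rule costs only logarithmic factors. The algorithm is not computationally efficient.
\end{abstract}

\section{Introduction}

In a fog network, a device can hand its computation to nearby nodes whose preferences it must learn while it works. Zhao et al.\ \cite{zhao} modeled this as a contextual bandit with one weight vector per node and one-bit logit feedback. Their algorithm TOOF, which extends \cite{zhang}, has total regret $\tilde O(d\sqrt{KT})$. They gave no lower bound, and they left open what happens when the logit model is wrong.

Later results can be compared with theirs by stacking the weights into one vector of dimension $D=Kd$. For a known link, the dependence on its curvature was improved in \cite{faury,abeille}. Regret with leading term $\tilde O(\sqrt{DT})$ is possible if the features do not react to past decisions and feedback \cite{bae}. For features that do react, SquareCB \cite{squarecb} gives $\tilde O(K\sqrt{dT})$. Jin \cite{jin} recently showed that the optimal rate for linear rewards with Gaussian noise is $K^{1/4}\sqrt{DT}$ up to logarithms, when $K\le D\le\sqrt T$. This corresponds to $K^{3/4}\sqrt{dT}$. His algorithm relies on least squares, and his lower bound uses feature vectors that are not available when each node has separate weights.

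Less is known for an unknown link. The single-index algorithms of \cite{kang,arya} assume stochastic features and a fixed link, and \cite{kang} leaves adversarial features open. Semiparametric bandits \cite{bose} allow an adversarial additive shift of a linear reward, with regret $\tilde O(D\sqrt T)$. Changing convex links on a fixed action set were studied in \cite{ridge}. For changing monotone links and reactive features, the best $\sqrt T$ guarantee we know from earlier work is $\tilde O(K\sqrt{dT})$. It comes from running Exp4.P \cite{exp4p} on a net of weight vectors.

This paper makes two contributions. First, we attain both $d\sqrt{KT}$ and $K^{3/4}\sqrt{dT}$, up to logarithms, under unknown and changing links. This removes the logit assumption from the regret bound of \cite{zhao}, and it lowers that bound by the factor $\sqrt d/K^{1/4}$ when $d>\sqrt K$. It improves on the Exp4.P bound by the factor $\max\{K^{1/4},\sqrt{K/d}\}$. Second, we prove a matching lower bound for the original logit model, for every $K$, $d$ and $T$.

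Several tools are borrowed. Our forecaster uses defensive forecasting \cite{vovk} with minimax randomization \cite{hart}; a related betting estimator for partly specified bandit models appears in \cite{appel}. Sampling inversely to predicted gaps is from \cite{abe,squarecb}, and the determinant count is from \cite{oful}. Lists of repairs, and the idea of planting a good action among look-alikes, are from Jin \cite{jin}. Experts indexed by lists of mistakes go back at least to \cite{bendavid}. The main new step shows that approximate ties within groups of $m$ nodes shorten the description of the relevant scores by a factor of about $m$ (Proposition~\ref{pro:program} and Lemma~\ref{lem:levels}).

Sections \ref{sec:model} and \ref{sec:problem} give the model and the objective. Section \ref{sec:alg} presents the algorithm and its guarantees, Section \ref{sec:compare} compares rates, and Section \ref{sec:end} concludes. The proofs are in the Appendix.

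\medskip\noindent{\it Notations}: We write $\|x\|_Z=\sqrt{x^\top Zx}$ and $a_+=\max\{a,0\}$. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. A tilde on $O$ or $\Theta$ hides logarithmic factors. Ties are broken in a fixed order, and the slot index is dropped when a single slot is discussed.

\section{System Model}\label{sec:model}

The nodes form the set $\mathcal I=\{1,\dots,K\}$, with $K\ge2$. Node $i$ has an unknown fixed weight vector $w_i\in\mathbb R^d$ with $\|w_i\|_2\le1$.

At the start of slot $t$, the environment chooses features $x_{t,i}\in\mathbb R^d$ with $\|x_{t,i}\|_2\le1$. It also chooses a link $g_t:[-1,1]\to[0,1]$ with
\begin{equation}\label{eq:link}
\alpha(u-v)\le g_t(u)-g_t(v)\le L(u-v)\qquad\text{for all }u\ge v.
\end{equation}
These choices may depend on the weights and on everything that happened in earlier slots. The task node sees the features but not the link. Using fresh randomness, it selects a node $I_t$ and receives a bit $y_t\in\{0,1\}$, where $1$ means ``happy''. Conditionally on everything so far, $y_t=1$ with probability $\mu_{t,I_t}$, where
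\[
\mu_{t,i}=g_t(u_{t,i}),\qquad u_{t,i}=w_i^\top x_{t,i}.
\]

The horizon $T$ and the bounds $0<\alpha\le L$ are known. Put $\kappa=L/\alpha$, and note that (\ref{eq:link}) forces $\alpha\le1/2$. The model of \cite{zhao} is the case $g_t(u)=1/(1+e^{-u})$, which satisfies (\ref{eq:link}) with $\alpha=1/6$ and $L=1/4$.

\section{Problem Formulation}\label{sec:problem}

We study the average regret in score, which is the quantity bounded in \cite[Proposition 2]{zhao}, and the average regret in happiness:
\[
R(T)=\frac1T\sum_{t=1}^T\Big(\max_i u_{t,i}-u_{t,I_t}\Big),\qquad
H(T)=\frac1T\sum_{t=1}^T\Big(\max_i \mu_{t,i}-\mu_{t,I_t}\Big).
\]
By (\ref{eq:link}), $\alpha R(T)\le H(T)\le LR(T)$. The target for the total regret is
\begin{equation}\label{eq:rate}
\mathcal B=\min\big\{T,\ K^{1/2}T^{3/4},\ K^{3/4}\sqrt{dT},\ d\sqrt{KT}\big\}.
\end{equation}

The link cannot be estimated, because each $g_t$ produces a single bit. Nor can $w_i$ be estimated from the feedback of node $i$ alone, since a change of link can imitate a change of score. What remains is that two nodes with nearly equal happiness \emph{in the same slot} have nearly equal scores. Our algorithm is built on such ties.

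\section{Online Task Offloading}\label{sec:alg}

\subsection{Task Offloading by Testing Ties}

In each slot, the algorithm draws a forecast $f\in\{0,\frac1T,\dots,1\}^K$ of the happiness probabilities and turns it into a distribution $p(f)$ on the nodes. The forecast is drawn so that no test in a fixed family can profit by betting against it.

\paragraph{Parameters.} Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0\ge1$. Set
\[
\Lambda=\log\frac{8\kappa KdT}{\delta},\qquad
\rho=\min\{K^{1/4},\sqrt{C_0d\Lambda}\},\qquad N=\lceil64\kappa\rho\rceil .
\]
Let $\varepsilon$ be the least integer power of two that is at least $\kappa\rho\Lambda^{7/2}\sqrt{Kd/T}$. We aim for $H(T)\lesssim\varepsilon$. This is automatic if $\varepsilon>1$, so assume $\varepsilon\le1$.

A \emph{class} $c=(G,m)$ consists of a \emph{scale} $G\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots,1\}$ and a \emph{size} $m\in\{1,2,4,\dots\}$ with $m\le K$. There are $M\lesssim\Lambda^2$ classes. Define
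\[
h_c=\frac GN,\quad \sigma_c=\frac{h_c}{\alpha},\quad q_c=\frac{\varepsilon}{3MG},\quad
\tau_c=\frac{q_ch_c^2}{m},\quad n_c=\min\{K,2mN\},\quad \zeta=\frac{\varepsilon}{\kappa N}.
\]
These choices give
\begin{equation}\label{eq:params}
\tau_c\le1,\qquad \zeta\le\sigma_c,\qquad L\zeta\le h_c/2,\qquad \rho\sigma_c+\zeta\le G/(32L).
\end{equation}

\paragraph{From a forecast to a distribution.} For every class $c$ and node $i$, keep a matrix $Z_i^c$, initially the identity. Node $i$ is \emph{$c$-wide} in the current slot if $\|x_i\|_{(Z_i^c)^{-1}}>\sigma_c$. Given $f$, put $f^*=\max_if_i$ and $\Delta_i=f^*-f_i$, and proceed as follows.
\begin{enumerate}
\item For each scale $G$, split $[0,G]$ into $N$ equal intervals. The nodes whose gaps $\Delta_i$ fall in one interval form a \emph{bin} of scale $G$.
\item Class $c=(G,m)$ is \emph{active} if some bin of scale $G$ contains at least $m$ nodes that are $c$-wide. In that case, let $W^c$ consist of $m$ such nodes from one bin. Otherwise let $W^c=\emptyset$. A scale is \emph{settled} if none of its classes is active.
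\item For each node $i$, find the smallest settled scale $G\ge\Delta_i$. If there is none, leave $i$ unassigned. Otherwise assign $i$ to $(G,m)$, where $m$ is the largest size for which $i$ is not $(G,m)$-wide. Such a size exists because $(G,1)$ is not active. Let $A^c$ be the set of nodes assigned to $c$. If it is nonempty, its \emph{leader} $j^c$ is the member with the largest forecast.
\item For every class $c$, give mass $q_c/m$ to each node of $W^c$, mass $q_c/n_c$ to each node of $A^c$, and a further mass $q_c$ to the leader. Give the remaining mass to a node with $\Delta_i=0$. The result is $p(f)$.
\end{enumerate}
If $2m\le K$, the members of $A^{(G,m)}$ are $(G,2m)$-wide at a settled scale, so each bin holds fewer than $2m$ of them. Hence $|A^c|\le n_c$, and this also holds when $2m>K$. Class $c$ therefore uses mass at most $3q_c\le1/M$, all on nodes with $\Delta_i\le G$. So $p(f)$ is well defined, and
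\begin{equation}\label{eq:explore}
\sum_ip_i(f)\Delta_i\le\varepsilon .
\end{equation}
At the end of the slot, whichever node was selected, the sets $W^c$ of the drawn forecast are used to update
\begin{equation}\label{eq:Z}
Z_i^c\leftarrow Z_i^c+\tau_c\,\frac{x_ix_i^\top}{\|x_i\|^2_{(Z_i^c)^{-1}}}\qquad\text{for all $c$ and }i\in W^c.
\end{equation}

\paragraph{Programs.} Some tests use score predictors with short descriptions. A \emph{script} for class $c$ keeps a vector $v_i$ for each node, initially zero, and predicts $v_i^\top x_{t,i}$ in slot $t$. It is a fixed finite list of instructions of two kinds. Below, $x=x_{t,i}$, $Z=Z_i^c$ before the update (\ref{eq:Z}), and $s=\|x\|_{Z^{-1}}$.
\begin{itemize}
\item A \emph{repair} $(t,i,\pm)$ sets $v_i\leftarrow v_i\pm\rho Z^{-1}x/s$ before the prediction in slot $t$. It does nothing if $x=0$. Repairs may be repeated.
\item A \emph{level instruction} $(t,\ell)$, with $\ell\in\zeta\mathbb Z\cap[-1,1]$, sets $v_i\leftarrow v_i+(\ell-v_i^\top x)Z^{-1}x/s^2$ at the end of slot $t$, for \emph{every} $i\in W_t^c$.
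\end{itemize}
Thus one level instruction serves $m$ nodes at once.

Fix a $\zeta$-net of the unit ball, contained in the ball and of size at most $(3/\zeta)^d$. A \emph{program} for $c$ consists of an odd number of scripts and a set of \emph{exceptional} nodes, each with a net vector. For an exceptional node, its prediction $\hat u_{t,i}$ is the score under that vector. For any other node, it is the median of the scripts' predictions.

All objects are described in a prefix-free code, and $\len$ denotes length in nats. A slot, node, class or instruction costs $O(\Lambda)$, and a net vector costs $O(d\Lambda)$. These constants do not depend on $C_0$, because $1\le\rho\le K^{1/4}$ and $\varepsilon\ge T^{-1/2}$.

\paragraph{Tests.} A test $\phi$ maps the observed past, the current features and a candidate forecast $f$ to stakes $b^\phi(f)\in[-\frac12,\frac12]^K$. Stakes that are not mentioned are zero. We use four types.
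\begin{enumerate}
\item The \emph{constant test} has $b_i=-1/(2\sqrt T)$ for all $i$.
\item A \emph{tie test} is given by a class $c$, a nonempty set $S\subseteq\mathcal I$, and net vectors $\bar w_i$ for $i\in S$. Let $\bar u_i=\bar w_i^\top x_i$, and let $\ell$ be the mean of $\bar u_i$ over $S\cap W^c$. The stakes are $b_i=q_c\alpha(\bar u_i-\ell)/(8mp_i)$ for $i\in S\cap W^c$.
\item A \emph{leader test} is given by net vectors $\bar w_1,\dots,\bar w_K$. If the node maximizing $\bar w_i^\top x_i$ is assigned to a class with leader $j$, it stakes $b_j=\eta/p_j$, where $\eta=\varepsilon/(24M)$.
\item A \emph{challenger test} is given by a class $c$ and a program for $c$ whose length obeys (\ref{eq:length}) below. If $A^c\ne\emptyset$, let $j=j^c$ and let $k$ maximize $\hat u_k$ over $A^c$. If $\hat u_k-\hat u_j\ge G/(8L)$, it stakes $b_k=\eta_c/p_k$ and $b_j=-\eta_c/p_j$, where $\eta_c=\varepsilon/(384\kappa Mn_c)$.
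\end{enumerate}
By step 4, the stakes of the last three types are at most $1/8$, $G/8$ and $G/(128\kappa)$ in absolute value, respectively. The family is finite, and $\sum_\phi e^{-\len(\phi)}\le1$ by Kraft's inequality.

\paragraph{The forecast.} Each test has a wealth $\omega_\phi$. Let $\bar b(f)$ be the wealth-weighted average of the stakes. Choose a distribution $Q$ on forecasts such that
\begin{equation}\label{eq:hedge}
\E_{f\sim Q}\sum_ip_i(f)\,\bar b_i(f)\,(\mu_i-f_i)\le\frac1T\qquad\text{for all }\mu\in[0,1]^K .
\end{equation}
The left side is affine in $Q$ and in $\mu$. For any one $\mu$, a point mass at a nearest grid point satisfies the inequality. The minimax theorem therefore supplies $Q$. Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[t]
\caption{Task Offloading by Testing Ties}\label{alg}
\begin{algorithmic}[1]
\State Set every $Z_i^c$ to the identity and every $\omega_\phi$ to $e^{-\len(\phi)}$.
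\For{$t=1,\dots,T$}
\State Read the features and find $Q$ satisfying (\ref{eq:hedge}).
\State Draw $f_t\sim Q$ and then $I_t\sim p_t=p(f_t)$. Offload the task to $I_t$ and receive $y_t$.
\State Multiply each $\omega_\phi$ by $1+b^\phi_{I_t}(f_t)\,(y_t-f_{t,I_t})$.
\State Execute the level instructions for slot $t$, and then apply (\ref{eq:Z}).
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

The first result takes the place of a confidence region for the weights.

\begin{pro}\label{pro:program}
Under Algorithm~\ref{alg}, with probability at least $1-\delta/2$, every class $c=(G,m)$ has a program of length at most
\begin{equation}\label{eq:length}
C_1d\Lambda^3\big(K/m+\rho^2\big)
\end{equation}
such that $|\hat u_{t,i}-u_{t,i}|\le G/(32L)$ for all $t\le T$ and $i\in A_t^c$. Here $C_1$ is an absolute constant.
\end{pro}

The cost of competing with a program is governed by its length times the number $n_c$ of nodes it may recommend. A class of large size $m$ may hold many nodes, but its program is short in proportion. This gives the main result.

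\begin{pro}\label{pro:upper}
For all $K\ge2$, $d\ge1$, $T\ge1$ and $\delta\in(0,1)$, there is a policy such that, in every environment of Section~\ref{sec:model}, with probability at least $1-\delta$,
\[
\alpha\,T R(T)\ \le\ T H(T)\ \lesssim\ \kappa\Lambda^4\,\mathcal B .
\]
Algorithm~\ref{alg} attains the last two terms of (\ref{eq:rate}). A simpler variant, given in Section~\ref{sec:upperproof}, attains the second.
\end{pro}

No term of $\mathcal B$ can be improved, even if the link is known.

\begin{pro}\label{pro:lower}
Let $g_t(u)=1/(1+e^{-u})$ for all $t$. For all $K\ge2$, $d\ge1$, $T\ge1$ and every policy, there are weights and an adaptive rule for choosing the features such that $\E[TR(T)]\gtrsim\mathcal B$. Consequently $\E[TH(T)]\gtrsim\mathcal B$.
\end{pro}

Take $\delta=1/(2T)$ and fix any $0<\alpha\le1/6$ and $L\ge1/4$. The two propositions show that the minimax expected total regret is $\tilde\Theta(\mathcal B)$, both for the logit link and for the whole family (\ref{eq:link}).

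\section{Comparison of Rates}\label{sec:compare}

Algorithm~\ref{alg} enumerates exponentially many tests and forecasts, so we compare guarantees and report no simulations. The table lists total regret for reactive features and $T\ge Kd^2$, omitting logarithms and slope constants. Rates for a shared parameter are evaluated at dimension $Kd$.

\begin{center}
\begin{tabular}{lll}
\hline
Method & Link & Total regret\\
\hline
TOOF \cite{zhao} & known, logit & $d\sqrt{KT}$\\
SquareCB \cite{squarecb} & known & $K\sqrt{dT}$\\
Repair-IX \cite{jin} & known, linear & $K^{3/4}\sqrt{dT}$\\
BOSE \cite{bose} & linear with a changing shift & $Kd\sqrt T$\\
Exp4.P on a net \cite{exp4p} & unknown, changing & $K\sqrt{dT}$\\
Proposition \ref{pro:upper} & unknown, changing & $\min\{K^{3/4}\sqrt{dT},\,d\sqrt{KT}\}$\\
Proposition \ref{pro:lower} (lower bound) & known, logit & $\min\{K^{3/4}\sqrt{dT},\,d\sqrt{KT}\}$\\
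\hline
\end{tabular}
\end{center}

For $d=K$, the bounds of TOOF and Exp4.P are both $K^{3/2}\sqrt T$, and ours is $K^{5/4}\sqrt T$. For $d\le\sqrt K$, Proposition~\ref{pro:lower} shows that the rate of TOOF is optimal under the logit rule, up to logarithms. In that range our gain is the removal of the logit assumption, at the price of more logarithmic factors.

\section{Conclusions}\label{sec:end}

We have determined the minimax regret of one-bit task offloading up to logarithmic factors, for all numbers of nodes, dimensions and horizons. The rate is the same for a known logit rule as for an unknown, adversarially changing rule with bounded slopes. We do not claim that the dependence on $\kappa$ or the power of $\Lambda$ is sharp. We also do not give a polynomial-time algorithm with this guarantee.

\section{Appendix}

\subsection{Two lemmas}

Write $b_{t,i}=b_i^\phi(f_t)$, and define the \emph{gain} of test $\phi$ in slot $t$ by
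\[
\Gamma_t^\phi=\sum_ip_{t,i}\big[b_{t,i}(\mu_{t,i}-f_{t,i})-2b_{t,i}^2\big].
\]
The first lemma holds for any sampling rule $p(f)$ and any finite family of tests with $\sum_\phi e^{-\len(\phi)}\le1$.

\begin{lem}\label{lem:tests}
With probability at least $1-\delta/2$, every test satisfies $\sum_{t\le T}\Gamma_t^\phi\le2\len(\phi)+3\Lambda$.
\end{lem}

\begin{proof}
Let $X_t^\phi=b_{t,I_t}(y_t-f_{t,I_t})\in[-\frac12,\frac12]$, and put
\[
V=\sum_\phi e^{-\len(\phi)}\prod_t(1+X_t^\phi),\qquad
V'=\sum_\phi e^{-\len(\phi)}\prod_t\frac{e^{\Gamma_t^\phi}}{1+X_t^\phi}.
\]
The vector $\mu_t$ is fixed before $f_t$ is drawn, so (\ref{eq:hedge}) gives $\E V\le(1+1/T)^T\le e$. For $X\ge-\frac12$ we have $(1+X)^{-1}\le1-X+2X^2$. Given everything up to and including $f_t$, the mean of $(1+X_t^\phi)^{-1}$ is therefore at most $1-\Gamma_t^\phi\le e^{-\Gamma_t^\phi}$. Hence $\E V'\le1$.

By Markov's inequality, $VV'\le16e/\delta^2$ with probability at least $1-\delta/2$. Finally, $VV'\ge\exp(\sum_t\Gamma_t^\phi-2\len(\phi))$ for each $\phi$.
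\end{proof}

The tie tests will show that every subset of nodes is fitted well by some sequence of levels. The second lemma finds one sequence that fits almost every node individually.

\begin{lem}\label{lem:levels}
Let $W_1,\dots,W_n\subseteq\mathcal I$ have size $m$. Let $a_{t,i}\in[-1,1]$ and $\gamma,\beta_0>0$. For $\ell\in[-1,1]^n$, put $\mathcal E_i(\ell)=\gamma\sum_{t:\,i\in W_t}(a_{t,i}-\ell_t)^2$. Suppose that
\[
\min_\ell\sum_{i\in S}\mathcal E_i(\ell)\le\beta_0|S|\qquad\text{for every }S\subseteq\mathcal I.
\]
Then there is one $\ell$ with $\mathcal E_i(\ell)\le6\beta_0$ for all but at most $K/m$ nodes.
\end{lem}

\begin{proof}
Fix $\lambda\in[1/m,1]^K$, and put $\lambda(W_t)=\sum_{i\in W_t}\lambda_i\ge1$. Let $S$ contain each $i$ independently with probability $\lambda_i$. Given that two particular nodes lie in $S$, the mean of $|S\cap W_t|$ is at most $2+\lambda(W_t)\le3\lambda(W_t)$. The pairwise formula for a variance and Jensen's inequality give
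\begin{align*}
\E\min_{\ell_t}\sum_{i\in S\cap W_t}(a_{t,i}-\ell_t)^2
&=\E\sum_{\{i,j\}\subseteq S\cap W_t}\frac{(a_{t,i}-a_{t,j})^2}{|S\cap W_t|}\\
&\ge\sum_{\{i,j\}\subseteq W_t}\frac{\lambda_i\lambda_j(a_{t,i}-a_{t,j})^2}{3\lambda(W_t)}
=\frac13\min_{\ell_t}\sum_{i\in W_t}\lambda_i(a_{t,i}-\ell_t)^2 .
\end{align*}
Summing over $t$ and using the hypothesis yields $\min_\ell\sum_i\lambda_i(\mathcal E_i(\ell)-3\beta_0)\le0$.

This sum is continuous, convex in $\ell$ and linear in $\lambda$, and both domains are compact and convex. By the minimax theorem, one $\ell$ makes it nonpositive for all $\lambda$. Let $\mathcal X=\{i:\mathcal E_i(\ell)>6\beta_0\}$. Taking $\lambda_i=1$ on $\mathcal X$ and $\lambda_i=1/m$ elsewhere gives $3\beta_0|\mathcal X|-3\beta_0K/m\le0$.
\end{proof}

\subsection{Proof of Proposition \ref{pro:program}}

Fix a complete trajectory on which Lemma~\ref{lem:tests} holds. Fix a class $c=(G,m)$ and drop it from the notation. Choose net vectors $\bar w_i$ within $\zeta$ of $w_i$, and put $\bar u_{t,i}=\bar w_i^\top x_{t,i}$.

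\paragraph{Step 1: counting updates.} Each update (\ref{eq:Z}) multiplies $\det Z_i$ by $1+\tau\ge e^{\tau/2}$. It adds a matrix of norm at most $\tau/\sigma^2=q\alpha^2/m\le1$, so always $\det Z_i\le(1+T)^d$. If $T_c$ is the number of slots in which $c$ is active, it follows that
\begin{equation}\label{eq:count}
\tau\,|\{t:i\in W_t\}|\le2d\Lambda\quad\text{for each }i,\qquad \tau T_c\le2Kd\Lambda/m .
\end{equation}

\paragraph{Step 2: common levels.} Consider the tie test for $S$ and $(\bar w_i)_{i\in S}$, in a slot with $S\cap W\neq\emptyset$. Let $\ell$ be the mean used by the test, and put $z_i=\alpha(\bar u_i-\ell)$. The next sums run over $S\cap W$, so $\sum z_i=0$.

These nodes lie in one bin, and $L\zeta\le h/2$. Hence $\mu_i-f_i$ equals $g(\bar u_i)-g(\ell)$, plus a constant independent of $i$, plus an error of size at most $h$. By (\ref{eq:link}), $z_i(g(\bar u_i)-g(\ell))\ge z_i^2$. Therefore
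\[
\sum z_i(\mu_i-f_i)\ge\sum\big(z_i^2-h|z_i|\big)\ge\tfrac12\sum(z_i^2-h^2).
\]
Since $p_i\ge q/m$, the gain is at least
\[
\frac qm\sum\Big[\frac{z_i(\mu_i-f_i)}8-\frac{z_i^2}{32}\Big]
\ge\frac{q}{32m}\sum(z_i^2-2h^2)
=\frac{\tau}{32}\sum\Big[\frac{(\bar u_i-\ell)^2}{\sigma^2}-2\Big].
\]

For a sequence $\ell$ indexed by the active slots, define
\[
\mathcal E_i(\ell)=\frac{\tau}{\sigma^2}\sum_{t:\,i\in W_t}(\bar u_{t,i}-\ell_t)^2 .
\]
The test has length $O(|S|d\Lambda)$. Lemma~\ref{lem:tests} and (\ref{eq:count}) thus give $\min_\ell\sum_{i\in S}\mathcal E_i(\ell)\le\beta_0|S|$ for all $S$, where $\beta_0$ is an absolute multiple of $d\Lambda$.

Apply Lemma~\ref{lem:levels}, and round its levels toward zero to multiples of $\zeta$. Using $\zeta\le\sigma$ and (\ref{eq:count}), we obtain levels $\ell_t\in\zeta\mathbb Z\cap[-1,1]$ and a set $\mathcal X$ with $|\mathcal X|\le K/m$ such that
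\begin{equation}\label{eq:energy}
\mathcal E_i(\ell)\le\beta:=12\beta_0+4d\Lambda\qquad\text{for all }i\notin\mathcal X.
\end{equation}
We take $C_0$ large enough that $C_0d\Lambda\ge48\beta$. The nodes of $\mathcal X$, with the vectors $\bar w_i$, are the exceptional nodes of the program. They cost $O(Kd\Lambda/m)$ nats.

\paragraph{Step 3: a random script.} We subsample the levels, in the spirit of online row sampling \cite{rows}. For each active slot $t$, include the instruction $(t,\ell_t)$ independently with probability $\tau$. This randomness serves only to prove existence, and the trajectory stays fixed. By (\ref{eq:count}), the expected number of level instructions is at most $2Kd\Lambda/m$.

Fix $i\notin\mathcal X$, and let $\Psi=\|v_i-\bar w_i\|_{Z_i}^2$, which starts at a value at most $1$. In a slot with $x=x_{t,i}\ne0$, put
\[
s=\|x\|_{Z_i^{-1}},\qquad \xi=(v_i-\bar w_i)^\top x/s .
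\]
Then $\xi^2\le\Psi$. Adding $aZ_i^{-1}x/s$ to $v_i$ changes $\xi$ to $\xi+a$ and leaves $\Psi-\xi^2$ unchanged. This has two consequences.

(a) If $|\xi|>\rho$, a repair with the correct sign lowers $|\xi|$ by $\rho$. It lowers $\Psi$ by $2\rho|\xi|-\rho^2\ge\rho^2$.

(b) If $i\in W_t$, a level instruction replaces $\xi$ by $\nu=(\ell_t-\bar u_{t,i})/s$. The update (\ref{eq:Z}) then adds to $\Psi$ the square of the current $\xi$, multiplied by $\tau$. Since $s>\sigma$, the expected change of $\Psi$ over these two operations is
\[
\tau(\nu^2-\xi^2+\tau\nu^2)+(1-\tau)\tau\xi^2\le2\tau\nu^2\le\frac{2\tau}{\sigma^2}(\ell_t-\bar u_{t,i})^2 .
\]

Suppose repairs are made only as in (a). Then
\begin{equation}\label{eq:super}
\Psi+\rho^2\cdot(\text{repairs of $i$ so far})+2\cdot(\text{sum of the terms of $\mathcal E_i(\ell)$ still to come})
\end{equation}
is a nonnegative supermartingale. By (\ref{eq:energy}), its initial value is at most $1+2\beta\le3\beta$.

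\paragraph{Step 4: the program.} Suppose first that $\rho=K^{1/4}$. Use one script, and in each slot repair every $i\notin\mathcal X$ until $|\xi|\le\rho$. By (\ref{eq:super}), the expected total number of repairs is at most $3K\beta/\rho^2=3\beta\rho^2$. Some realization therefore has at most $2Kd\Lambda/m+3\beta\rho^2$ instructions.

Otherwise $\rho^2=C_0d\Lambda\ge48\beta$. Use $J$ independent scripts without repairs, where $J$ is the least odd integer with $2^J\ge4K$. By the maximal inequality for (\ref{eq:super}), a given script ever has $\Psi>\rho^2$ at a given node $i\notin\mathcal X$ with probability at most $1/16$. The probability that this happens in a majority of scripts, at some such node, is at most $K2^J16^{-J/2}\le1/4$. With probability at least $1/2$, the scripts contain at most $4JKd\Lambda/m$ instructions in total. So some realization has this few instructions and, at every $i\notin\mathcal X$, a majority of scripts with $|\xi|\le\rho$ in all slots.

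In both cases the length obeys (\ref{eq:length}). Also, $|\hat u_{t,i}-\bar u_{t,i}|\le\rho\|x_{t,i}\|_{Z_i^{-1}}$ for all $t$ and $i$; this is trivial if $x_{t,i}=0$ or $i\in\mathcal X$. A node of $A_t^c$ is not $c$-wide, so for it $|\hat u_{t,i}-u_{t,i}|\le\rho\sigma+\zeta\le G/(32L)$ by (\ref{eq:params}). \qed

\subsection{Proof of Proposition \ref{pro:upper}}\label{sec:upperproof}

The bound $TH(T)\le T$ is trivial. For the others, work on the event of Lemma~\ref{lem:tests}. That event covers all tests at once, so we may select tests after seeing the trajectory.

The constant test gives $\sum_{t,i}p_{t,i}(f_{t,i}-\mu_{t,i})\lesssim\Lambda\sqrt T$. By Azuma's inequality, $\sum_t(\sum_ip_{t,i}\mu_{t,i}-\mu_{t,I_t})\le\sqrt{2T\Lambda}$ outside a further event of probability $\delta/2$. Together with (\ref{eq:explore}), these give
\begin{equation}\label{eq:reduce}
TH(T)\le\sum_t\big(\max_i\mu_{t,i}-f_t^*\big)+\varepsilon T+O(\Lambda\sqrt T).
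\end{equation}

\paragraph{Decomposition of one slot.} Let $i^\circ$ maximize $\bar u_i$, so that $\max_i\mu_i\le\mu_{i^\circ}+2L\zeta\le\mu_{i^\circ}+\varepsilon$. Let $U$ be the sum of the scales of all active classes. For $c=(G,m)$, put
\[
D^c=\Big(\max_{i\in A^c}\mu_i-\mu_{j^c}-G/4\Big)_+ ,
\]
with $D^c=0$ if $A^c$ is empty. If $i^\circ$ is assigned to a class of scale $G$ with leader $j$, put $F=\mu_j-f_j-G/4$. Otherwise put $F=0$. We claim that
\begin{equation}\label{eq:slot}
\mu_{i^\circ}-f^*\le\varepsilon+U+F+\sum_cD^c .
\end{equation}

If $i^\circ$ is unassigned, scale $1$ is not settled, so $U\ge1$ and the claim holds. If $i^\circ$ is assigned to $c$, then
\[
\mu_{i^\circ}-f^*=(\mu_{i^\circ}-\mu_j)+(\mu_j-f_j)-\Delta_j\le D^c+F+G/2-\Delta_j .
\]
Now $G$ is the smallest settled scale that is at least $\Delta_j$. Thus $G=\varepsilon$, or $G/2<\Delta_j$, or $G/2$ is an unsettled scale. In each case $G/2-\Delta_j\le\varepsilon+U$, which proves (\ref{eq:slot}).

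\paragraph{Summing the terms.} By (\ref{eq:count}), $GT_c\le6MN^2Kd\Lambda/\varepsilon$ for each class. Hence
\[
\sum_tU_t\lesssim\kappa^2\rho^2Kd\Lambda^5/\varepsilon .
\]

The leader test for $(\bar w_i)$ has length $O(Kd\Lambda)$. Its stake is at most $G/8$, so its gain in slot $t$ is at least $\eta F_t$. Hence
\[
\sum_tF_t\lesssim Kd\Lambda^3/\varepsilon .
\]

For a class $c$, take the challenger test that uses the program of Proposition~\ref{pro:program}. If $A^c\ne\emptyset$ and the test does not bet, then $\max_{A^c}u_i-u_j\le3G/(16L)$, so $D^c=0$. If it bets, then $u_k-u_j\ge G/(16L)$ and $\max_{A^c}u_i-u_k\le G/(16L)$. By (\ref{eq:link}), these imply $\mu_k-\mu_j\ge G/(16\kappa)$ and $\mu_k-\mu_j\ge D^c$. Since $f_j\ge f_k$, the gain is
\[
\eta_c\big[(\mu_k-\mu_j)+(f_j-f_k)-2|b_k|-2|b_j|\big]
\ge\eta_c\Big[\mu_k-\mu_j-\frac G{32\kappa}\Big]\ge\frac{\eta_c}2D^c .
\]
Lemma~\ref{lem:tests}, the bound (\ref{eq:length}) and $n_c=\min\{K,2mN\}$ now give
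\[
\sum_tD_t^c\lesssim\frac{\kappa Md\Lambda^3}{\varepsilon}\,n_c\Big(\frac Km+\rho^2\Big)
\lesssim\frac{\kappa MKd\Lambda^3}{\varepsilon}(N+\rho^2).
\]

Sum this over the $M$ classes, and substitute the three bounds into (\ref{eq:slot}) and (\ref{eq:reduce}):
\[
TH(T)\lesssim\varepsilon T+\frac{\kappa^2\rho^2Kd\Lambda^7}{\varepsilon}
\lesssim\kappa\rho\Lambda^{7/2}\sqrt{KdT}
\lesssim\kappa\Lambda^4\min\{K^{3/4}\sqrt{dT},\,d\sqrt{KT}\}.
\]

\paragraph{The term $K^{1/2}T^{3/4}$.} This part is a routine use of perceptron experts. Assume $T\ge K^2$, since otherwise the term exceeds $T$. Reset $\varepsilon=(K^2/T)^{1/4}$ and keep the forecaster (\ref{eq:hedge}). Give node $i$ mass $\varepsilon/(K(\varepsilon+\Delta_i))$, and give the remainder to a node with $\Delta_i=0$. Keep the constant test, so that (\ref{eq:explore}) and (\ref{eq:reduce}) still hold.

Each other test is now a list of at most $K/\varepsilon^2$ instructions $v_i\leftarrow v_i\pm\varepsilon x_{t,i}$, executed at the start of slot $t$ on vectors that are initially zero. Its length is $O(K\Lambda/\varepsilon^2)$. On the node $k$ maximizing $v_k^\top x_k$, it stakes
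\[
b_k=\frac{\varepsilon}{4Kp_k}\le\frac{\varepsilon+\Delta_k}4\le\frac12 .
\]
Its gain is then at least $\frac{\varepsilon}{4K}(\mu_k-f^*-\varepsilon)$.

Whenever $|(v_i-w_i)^\top x_{t,i}|>\varepsilon$, an instruction with the correct sign lowers $\|v_i-w_i\|_2^2$ by at least $\varepsilon^2$. So some list predicts all scores within $\varepsilon$, and for it $\max_i\mu_i-\mu_k\le2L\varepsilon\le\kappa\varepsilon$. Lemma~\ref{lem:tests} and (\ref{eq:reduce}) give
\[
TH(T)\lesssim\kappa\varepsilon T+K^2\Lambda/\varepsilon^3\lesssim\kappa\Lambda K^{1/2}T^{3/4}.
\]
This completes the proof. \qed

\subsection{Proof of Proposition \ref{pro:lower}}

Symbols introduced here are local to this proof. Let $g(u)=1/(1+e^{-u})$ and $\bar d=\min\{d,\sqrt{T/K}\}$, so that
\[
\mathcal B=\sqrt{K\bar dT\min\{\bar d,\sqrt K\}}.
\]
It suffices to bound the regret averaged over random weights. We may also condition on the policy's random seed and treat the policy as deterministic. Slots left over by rounding have zero features.

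We use two standard facts. First, the KL divergence between bits with means $g(u)$ and $g(v)$ is at most $(u-v)^2/8$. Second, let $P_0,\dots,P_K$ be laws for a block of $n$ slots, and let $N_j$ count the uses of node $j$ in the block. If $\mathrm{KL}(P_0\|P_j)\le\chi\,\E_0N_j$ for all $j$, then Pinsker's and Jensen's inequalities give, for any set $\mathcal D\subseteq\mathcal I$ determined by the outcome,
\begin{equation}\label{eq:pinsker}
\frac1K\sum_jP_j(j\in\mathcal D)\le\frac{\E_0|\mathcal D|}K+\sqrt{\frac{n\chi}{2K}} .
\end{equation}

\paragraph{The case $T<K$ or $K<32$.} Use $n_1=\max\{1,\lfloor\bar d\rfloor\}$ blocks of $n=\lfloor T/n_1\rfloor$ slots, and put $\theta=\min\{n_1^{-1/2},\sqrt{K/n}\}$. In block $b$, every node shows the $b$th unit vector. One node, chosen uniformly and independently for each block, has weight $\theta$ in that coordinate. The others have weight zero there.

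Let $P_0$ be the law with that coordinate zero at all nodes. Apply (\ref{eq:pinsker}) with $\chi=\theta^2/8$ and $\mathcal D=\{I_t\}$. The good node is selected with probability at most $\frac12+\frac14$, so the regret is at least $\theta T/8$. If $T<K$, then $\theta=1$. Otherwise $\theta\ge\sqrt{Kn_1/T}$ and $K<32$. In both cases $\theta T\gtrsim\mathcal B$.

\paragraph{The construction for $32\le K\le T$.} Set
\[
k=\lfloor\min\{\bar d,\sqrt K\}\rfloor,\quad n_1=\lfloor\bar d/k\rfloor,\quad n_2=\lfloor K/32\rfloor,\quad
n=\Big\lfloor\frac T{n_1n_2}\Big\rfloor,\quad\theta=\frac{k}{16\sqrt n}.
\]
The four integers are positive. There are $n_1$ epochs, each made of $n_2$ blocks of $n$ slots. Every epoch uses its own $k$ coordinates.

On these coordinates, node $i$ has weights $\theta z_i/\sqrt k$. All entries of the vectors $z_i$, across nodes and epochs, are independent with density proportional to $e^{-z^2/2}$ on $[-1,1]$. Their second moment is $0.29\ldots>1/4$. Unused coordinates have weight zero. The weights are admissible, because
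\[
\|w_i\|_2^2\le n_1\theta^2\le\frac{n_1^2k^2n_2}{128T}\le\frac{\bar d^2K}T\le1 .
\]

Fix an epoch. Let $\pi_{t,i}$ be the prior of $z_i$, multiplied by the logit likelihoods of the bits returned by node $i$ in this epoch before slot $t$, and normalized. Let $\bar z_{t,i}$ be its mean.

At the start $t$ of a block, draw $J$ uniformly from $\mathcal I$, independently of everything else. Put $\xi_J=z_J$, and draw $\xi_i\sim\pi_{t,i}$ independently for $i\ne J$. During the block, node $i$ shows the feature $\xi_i/\sqrt k$ and so has score $\theta z_i^\top\xi_i/k$, unless it is \emph{retired}. A retired node shows zero. A node retires for the rest of the epoch as soon as $\|\bar z_{t,i}\|_2>\sqrt k/16$, or when a block in which it was $J$ ends.

Call a node \emph{fresh} if it has not been drawn as $J$ in this epoch. Let $\mathcal G_t$ record the features through slot $t$, the earlier bits, and the indices $J$ drawn so far. The vector $z_i$ of a fresh node affects this record only through the likelihood of that node's own bits. Hence, given $\mathcal G_t$, the vectors of fresh nodes are independent with laws $\pi_{t,i}$.

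Every unretired node other than the current $J$ is fresh. Its conditional mean score is $\theta\bar z_{t,i}^\top\xi_i/k\le\theta/16$. Since $I_t$ is determined by $\mathcal G_t$,
\begin{equation}\label{eq:decoy}
\E\big[u_{t,I_t}\mathbf 1\{I_t\ne J\}\big]\le\theta/16 .
\end{equation}

\paragraph{The planted node is hard to find.} Fix a block. Let $P_j$ be the joint law of the record before the block and the observations in it, given $J=j$. Let $P_0$ be the law when nothing is planted in this block, so that every $\xi_i$ is drawn from $\pi_{t,i}$.

Condition on the record before the block. If $j$ is already retired, the two laws agree. Otherwise, generate both experiments from independent pairs $z_i,\xi_i\sim\pi_{t,i}$ for the unretired nodes. Under $P_j$, let the true vector of node $j$ be $\xi_j$ in place of $z_j$. Given these pairs, the experiments show the same features after the same observations. They differ only in the score of node $j$, and by at most $2\theta$. The chain rule and data processing give $\mathrm{KL}(P_0\|P_j)\le\frac12\theta^2\,\E_0N_j$.

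\paragraph{Few nodes retire.} We use the following consequence of the Brascamp--Lieb inequality \cite{bl}: a density proportional to $e^{-\|z\|_2^2/2-\psi(z)}$ on a convex set, with $\psi$ convex, has covariance at most the identity. Logit likelihoods are log-concave, so this applies to every $\pi_{t,i}$.

Suppose a fresh node is selected. Under $\pi_{t,i}$, its score $u$ has variance at most $\theta^2/k$. Let $\bar g$ be the mean of $g(u)$, which satisfies $\bar g(1-\bar g)\ge1/6$. By Bayes' rule, the increment of $\bar z_{t,i}$ has conditional mean zero and conditional mean square
\[
\frac{\|\mathrm{Cov}(z_i,g(u))\|_2^2}{\bar g(1-\bar g)}\le6\,\mathrm{Var}(g(u))\le\frac6{16}\mathrm{Var}(u)\le\frac{\theta^2}k .
\]
Stop each of these martingales when its node ceases to be fresh. They start at zero, and an epoch has $nn_2$ slots. So for any slot $t$ of the block,
\[
\E_0\sum_{i\text{ fresh}}\|\bar z_{t,i}\|_2^2\le\frac{nn_2\theta^2}k=\frac{n_2k}{256}.
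\]
The posterior of a retired node no longer changes. Under $P_0$, the expected number of retired fresh nodes is therefore at most $n_2$. At most $n_2-1$ nodes are not fresh.

\paragraph{The regret.} Let $\mathcal D$ consist of $I_t$ and the nodes that are retired in slot $t$. Then $\E_0|\mathcal D|\le2n_2\le K/16$. By (\ref{eq:pinsker}) and $k\le\sqrt K$,
\[
\Pr[J\in\mathcal D]\le\frac1{16}+\frac k{32\sqrt K}\le\frac3{32}.
\]
The score of $J$ is nonnegative, and it equals $\theta\|z_J\|_2^2/k\le\theta$ when $J$ is unretired. Since $J$ is independent of the weights, $\E\|z_J\|_2^2/k>1/4$. With (\ref{eq:decoy}), this gives
\[
\E[u_{t,J}-u_{t,I_t}]=\E\big[(u_{t,J}-u_{t,I_t})\mathbf 1\{I_t\ne J\}\big]
\ge\theta\Big(\frac14-\frac3{32}-\frac1{16}\Big)=\frac{3\theta}{32}.
\]
The blocks cover at least $T/2$ slots. Hence
\[
\E[TR(T)]\gtrsim\theta T\gtrsim k\sqrt{n_1n_2T}\gtrsim\sqrt{k\bar dKT}\gtrsim\mathcal B ,
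\]
as claimed. \qed

\end{document}
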